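# Zero Error Training with Logarithmically Many Fixed Floating-Point Weight Vectors of Doubly Logarithmic Word Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single hidden layer network with $N-1$ neurons can map $N$ samples without error. If the samples lie on a known finite precision grid, all hidden neurons can share one weight vector that depends only on the grid. Here, the finite precision assumption is moved from the samples to the weights. For each input dimension $D\ge2$, a list of $O(D\log D\log N)$ weight vectors is constructed that serves every set of $N$ real samples and all target values. For fixed $D$, each weight is a floating-point number of $O(\log\log N)$ bits, counting both mantissa and exponent. Both the number of vectors and the word length then have the least possible order, whereas fixed-point weights would need $\Omega(\log N)$ bits. A fully explicit version uses $O((\log\log N)^2)$ bits. The same construction gives $K$ explicit rational directions whose X-rays determine every planar set of $2^{\Omega(K)}$ points. The proof uses no general position argument. It counts one kind of collision by the exponents of the weights and the other kind by their mantissas.

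**Keywords:** algebraic training; weight sharing; floating points; single hidden layer; ridge functions; discrete tomography

## 1. Introduction

Algebraic training methods obtain a zero-error network by solving systems of linear equations. They are simplest when the hidden weights are known before the data arrive. Kacur [1] gave such a method for single hidden layer feed forward networks (SLFN) whose inputs lie on a bounded grid of step $\Delta$. All hidden neurons share one weight vector, which is determined by the data format. Its entries grow roughly as $\Delta^{-(D-1)}$, so every refinement of the format requires larger weights.

This raises the question of whether shared weights of finite precision can be fixed once for all data formats. One vector cannot suffice, since two samples may differ by a vector orthogonal to it. Two resources are therefore of interest: the number of shared vectors and the number of bits in each weight. Logarithmic or nearly logarithmic numbers of directions have been studied for generic real directions. Short machine numbers are far from generic, because they satisfy many algebraic relations that a data set can exploit.

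This article shows that, in every fixed dimension, very short floating-point weights need only a constant factor more vectors than arbitrary real weights. The dependence on the dimension is optimal up to a factor of $\log D$. No assumption is made on the precision, range, separation or position of the samples, and the bound of $N-1$ hidden neurons is retained.

## 2. Related Work

### 2.1. Zero Error Constructions for Single Hidden Layer Networks

The bound of $N-1$ hidden neurons goes back to [2,3], where the weights are chosen after the samples are known. In extreme learning machines [4], random weights succeed with probability one for each given data set. This does not provide one choice that works for all data sets. In [1], one choice works for all data sets on a given grid.

### 2.2. Fixed Directions and Reconstruction from Projections

Neurons sharing a vector $\boldsymbol a$ compute a function of $\boldsymbol a^{\mathrm T}\boldsymbol x$. The present problem is therefore one of interpolation by ridge functions [5]. Its obstructions are signed point masses whose projections all vanish, and these also occur in discrete tomography.

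The closest earlier result is due to Matoušek, Přívětivý and Škovroň [6]. They showed that $K$ generic directions determine every planar set of $2^{\Omega(K/\log K)}$ points, and that no choice of directions handles more than exponentially many points. For sorted projections of $n$ points in $\mathbb R^D$, Dym et al. [7] showed that $n(D-1)+1$ vectors in linear general position suffice and that $\Omega(D\log n)$ are necessary. The number of real directions is studied further in [8].

The subject here is the precision of the directions. A result for generic directions can be converted to integer weights by avoiding the zeros of finitely many determinants. However, the number of these determinants is exponential in $N$, and the direct conversion produces integers with $N^{\Omega(1)}$ binary digits. For fixed $D$, the weights below have $(\log N)^{O(1)}$ digits when written as integers.

### 2.3. Sources of the Techniques

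The proof uses the heavy-light decomposition of trees [9] and randomly shifted grids [10]. The condition on the exponents says that they have no small additive basis. This holds for random sets, as in [11], and for a Vandermonde construction of the kind used in BCH codes [12]. The resulting collision bound is a form of lossless expansion [13], here with the whole of $\mathbb R^D$ as the set of inputs.

## 3. Construction Method and the Upper Bound on Shared Weights

The mapping theorem is stated first, and its constructional proof follows. Throughout, $\log$ is the binary logarithm. The activation function $f$ belongs to one of the following classes, which contain those of [1]:

- **(A)** $f(x)=0$ for $x\le0$ and $f(x)\neq0$ for $x>0$;
- **(B)** $f$ has different finite limits at $-\infty$ and $+\infty$.

**Theorem 1.** *Let $D,N\ge2$, $h=\lceil\log D\rceil$ and $K=\lceil6200\,Dh\log N\rceil$. There are vectors $\boldsymbol a_1,\dots,\boldsymbol a_K\in\mathbb R^D$, depending only on $D$ and $N$, with the following properties.*

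1. *Every entry has the form $q\,2^e$, where the integer $q$ has $O(\log K)$ bits and the integer $e$ has $O(h\log K)$ bits.*
2. *For all distinct $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^D$, all $\boldsymbol y_1,\dots,\boldsymbol y_N\in\mathbb R^M$ and every $f$ of class (A) or (B), some network*
$$F(\boldsymbol x)=\boldsymbol z_0+\sum_{j=1}^{N-1}\boldsymbol z_j\,f\big(\gamma(\boldsymbol a_{i_j}^{\mathrm T}\boldsymbol x-\theta_j)\big)\tag{1}$$
*maps every sample to its target. For class (A), the gain is $\gamma=1$. At most $\lfloor\log N\rfloor+1$ different vectors of the list occur in (1).*

*A random construction produces such a list with probability at least $1-1/K$. An explicit formula produces one whose exponents have $O(h\log^2K)$ bits.*

### 3.1. Constructional Proof-Preliminaries

The weights are defined for any $K\ge\max(16,2D)$. Distinct integers $s_1,\dots,s_K\in\{1,\dots,R\}$ are called *scattered* if
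$$\#\{i:\ s_i\in L-L'\}\le2(|L|+|L'|)\quad\text{for all finite }L,L'\subset\mathbb Z.\tag{2}$$
Appendix A gives a random scattered sequence with $R=K^8$ and an explicit one with $\log R=O(\log^2K)$.

Number the coordinates from $0$, and write $c=\sum_{l=1}^hc_l2^{l-1}$ with $c_l\in\{0,1\}$. Arrange the first $K2^h$ odd primes in an array $(q_{ic})$ with $K$ rows. The $m$-th prime is at most $m^2$ for $m\ge2$, so all these primes are at most $Q=K^5$. Define
$$b_l=6K^5(20R)^{l-1},\qquad w_c=\sum_{l=1}^hb_lc_l,\qquad \boldsymbol a_i(c)=q_{ic}\,2^{s_iw_c}.\tag{3}$$
The exponents are at most $K^5(20R)^h$. This gives the word lengths in Theorem 1.

Put $\eta=2^{-K^4}$. Two points $u,v$ form an *$i$-collision* if
$$|\boldsymbol a_i^{\mathrm T}(u-v)|<\eta^h\max_c\,\boldsymbol a_i(c)\,|u(c)-v(c)|.\tag{4}$$
In particular, distinct points with equal $i$-th projections form an $i$-collision. Most of the proof is devoted to the following bound.

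**Theorem 2.** *Let $X\subset\mathbb R^D$ have $n\ge1$ points. For each $i$, let $\mathcal M_i$ be a family of pairwise disjoint $i$-collisions in $X$. Then*
$$\sum_{i=1}^K|\mathcal M_i|\le1032\,Dh\,n\log n.$$

Appending zero coordinates at most doubles $D$. Therefore, Sections 3.2–3.5 assume $D=2^h\le K$ and prove the bound with the constant $516$. They also assume $2\le n\le2^K$, since otherwise the estimate $|\mathcal M_i|\le\lfloor n/2\rfloor$ suffices.

A member of $\mathcal M_i$ is called a *pair of color $i$*. Every point belongs to at most one pair of each color. Set
$$G_l=2^{b_l/6},\qquad U_l=Q\,2^{R(b_1+\dots+b_{l-1})}.$$
The parameters satisfy the following inequalities, which are verified in Appendix B:
$$DU_l\,\eta^{-h-1}\le G_l,\qquad Q2^{-b_1}\le\eta,\qquad48K^2D\eta\,Q^{3K^2}<1.\tag{5}$$

### 3.2. Cancelling Blocks of Coordinates

A *block of height $l$* consists of the $2^l$ coordinates having prescribed digits $c_{l+1},\dots,c_h$. For a pair $\{u,v\}$ of color $i$, write $t_c=\boldsymbol a_i(c)(u(c)-v(c))$. A block $I$ of height $l$ *cancels* if
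$$\Big|\sum_{c\in I}t_c\Big|<\eta^l\max_{c\in I}|t_c|.$$
The whole coordinate set cancels by (4), and a single coordinate never does. Assign each pair to one of its minimal cancelling blocks.

Fix a block $I$ of height $l\ge1$. It will be shown that
$$\text{at most }516\cdot2^l\,n\log n\text{ pairs are assigned to }I.\tag{6}$$
The blocks of each height partition the coordinates, so (6) implies Theorem 2.

Write $G=G_l$, $U=U_l$ and $B=G^6=2^{b_l}$. For $p\in\{0,1\}$, let $I_p$ be the half of $I$ on which $c_l=p$. For a pair assigned to $I$, put
$$T=\max_{c\in I}|t_c|,\qquad Z_p=\sum_{c\in I_p}t_c,\qquad\rho_p=\max_{c\in I_p}|u(c)-v(c)|.$$
The half containing the largest term does not cancel, so its sum has absolute value at least $\eta^{l-1}T$. Since $|Z_0+Z_1|<\eta^lT$, it follows that
$$|Z_0|,|Z_1|\ge\eta^hT,\qquad\big|\ln|Z_0|-\ln|Z_1|\big|\le2\eta.\tag{7}$$

By (3), there is a number $\kappa>0$, depending on $i$ and $I$, such that $A_p=\kappa B^{ps_i}$ satisfies $A_p\le\boldsymbol a_i(c)\le UA_p$ on $I_p$. Hence $A_p\rho_p\le T$ and $|Z_p|\le DUA_p\rho_p$. Together with (5) and (7), this gives
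$$T/G\le A_p\rho_p\le T,\qquad p=0,1.\tag{8}$$
Thus the displacements in the two halves differ in scale by approximately $B^{s_i}$.

### 3.3. Nested Grids and Their Branches

For $\lambda>0$ and $\xi\in\mathbb R$, cut every coordinate axis at the points $\xi+\lambda B^j\mathbb Z$. This partitions each space $\mathbb R^{I_p}$ into half-open *cubes of level $j$*. The *subcubes* of such a cube are the cubes of level $j-1$ contained in it. A point of $X$ is said to lie in a cube if its restriction to $I_p$ does.

A pair of color $i$ is *regular* if both of the following conditions hold:

1. There is an integer $m$ with $GT\le\kappa\lambda B^m\le G^4T$.
2. For $p=0,1$, its two points lie in one cube of $\mathbb R^{I_p}$ of level $j_p=m-ps_i$.

Under the first condition, (8) yields
$$\lambda B^{j_p}\ge G\rho_p,\qquad\lambda B^{j_p-1}\le\rho_p/G.\tag{9}$$

Take $\log_B\lambda$ uniformly from $[0,1)$. For each pair, the first condition then holds with probability $1/2$. Given $\lambda$, take $\xi$ uniformly from $[0,\lambda B^{j^*})$, where the integer $j^*$ exceeds all levels $j_p$ that occur. By (9), the second condition fails with conditional probability at most $D/G\le1/3$. Consequently, $\lambda$ and $\xi$ can be fixed so that at least one third of the pairs assigned to $I$ are regular.

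In every cube containing points of $X$, select a subcube with the largest number of them and call it the *main subcube*. Every other nonempty subcube is a *branch*. A branch $\beta$ has the following data:

- the set $C_\beta$ of points in it;
- the set $P_\beta$ of points in its parent cube;
- its *level*, defined as the level of the parent cube;
- its *offset* $\boldsymbol d_\beta\ne0$, the vector from the center of the main subcube to its own center.

Clearly $|C_\beta|\le|P_\beta|/2$. The cubes containing a point $u$ are nested. Therefore, in each half,
$$\sum_{\beta:\,u\in C_\beta}\log\frac{|P_\beta|}{|C_\beta|}\le\log n.\tag{10}$$
In particular, $u$ lies in at most $\log n$ branches of each half.

By (9), the two points of a regular pair lie in different subcubes of their common cube of level $j_p$. Thus, for each $p$, at least one of them lies in a branch of level $j_p$.

### 3.4. Pairs Counted by the Exponents

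A regular pair is of the *first kind* if one of its points lies in such a branch in both halves. Let $u$ be that point, and let $L_p(u)$ be the set of levels of its branches in half $p$. Then
$$s_i=j_0-j_1\in L_0(u)-L_1(u).$$
By (2), at most $4\log n$ colors satisfy this for a given $u$. Hence
$$\text{there are at most }4n\log n\text{ pairs of the first kind.}\tag{11}$$

The points of any other regular pair can be named $u_0,u_1$ so that, in half $p$, the point $u_p$ lies in a branch $\beta_p$ of level $j_p$ and $u_{1-p}$ lies in the corresponding main subcube. These pairs are of the *second kind*. In every coordinate of $I_p$, the vector $u_p-u_{1-p}$ differs from $\boldsymbol d_{\beta_p}$ by at most $\rho_p/G$. By (5), (7) and (8),
$$\left|\ \Big|\sum_{c\in I_p}\boldsymbol a_i(c)\boldsymbol d_{\beta_p}(c)\Big|-|Z_p|\ \right|\le\frac{DUA_p\rho_p}{G}\le\eta^{h+1}T\le\eta|Z_p|.\tag{12}$$

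A coordinate $c$ is *dominant* for a color $i$ and a nonzero vector $\boldsymbol d\in\mathbb R^{I_p}$ if
$$\boldsymbol a_i(c')|\boldsymbol d(c')|\le\eta\,\boldsymbol a_i(c)|\boldsymbol d(c)|\quad\text{for all }c'\in I_p\setminus\{c\}.$$
By Lemma A2 in Appendix C, a given offset has a dominant coordinate for all but at most $2|I_p|=2^l$ colors. There are at most $2n\log n$ incidences between points and branches. Therefore,
$$\text{at most }2\cdot2^l\,n\log n\text{ pairs of the second kind lack a dominant coordinate in some half.}\tag{13}$$

For each remaining pair, let $c\in I_0$ and $c'\in I_1$ be the dominant coordinates of its two offsets. In each half, the approximation (12) changes $\ln|Z_p|$ by at most $2\eta$. Dropping the non-dominant terms changes it by at most a further $2D\eta$. With (7), this gives
$$\Big|\ln\big(\boldsymbol a_i(c)|\boldsymbol d_{\beta_0}(c)|\big)-\ln\big(\boldsymbol a_i(c')|\boldsymbol d_{\beta_1}(c')|\big)\Big|\le(6+4D)\eta\le8D\eta.\tag{14}$$

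### 3.5. Pairs Counted by the Mantissas

The remaining pairs are represented as the edges of a bipartite graph $\Gamma$.

A *node on side $p$* is an object $\alpha=(\beta,c)$, where $\beta$ is a branch of half $p$, $c\in I_p$ and $\boldsymbol d_\beta(c)\neq0$. Put
$$C_\alpha=C_\beta,\qquad P_\alpha=P_\beta,\qquad\ell(\alpha)=\ln|\boldsymbol d_\beta(c)|.$$
The *vertices* of $\Gamma$ are the objects $(u,\alpha)$ with $u\in C_\alpha$. Such a vertex has the label $\ell(\alpha)$.

A pair as in (14) gives an edge of color $i$ from $(u_0,(\beta_0,c))$ to $(u_1,(\beta_1,c'))$. Its *ratio* is $q_{ic}/q_{ic'}$ in this direction and the reciprocal in the opposite direction. The graph has three properties.

**(P1)** All edges incident with vertices having the same point $u$ have different colors.

**(P2)** On each side, any two sets $P_\alpha$ are nested or disjoint. If $(u,\alpha)$ is adjacent to $(v,\alpha')$, then $v\in P_\alpha$.

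**(P3)** If the label increments along a list of at most $3K^2$ directed edges sum to zero, then the product of their ratios is $1$.

The first two properties follow from the construction. To prove (P3), write the product as $m_1/m_2$ with odd integers $m_1,m_2\le Q^{3K^2}$. By (3) and (14), some integer $e$ satisfies
$$|\ln(2^em_1/m_2)|\le24K^2D\eta.$$
If $m_1\ne m_2$, then $2^em_1/m_2$ is a ratio of distinct positive integers, the smaller of which is at most $Q^{3K^2}$. Its logarithm then has absolute value at least $Q^{-3K^2}/2$, contrary to (5).

A walk is called *rainbow* if its edges have different colors. All primes in the ratios along such a walk are distinct. The product of the ratios therefore determines the set of its colors.

**Lemma 1.** *The graph $\Gamma$ has at most $168\sum_\alpha|C_\alpha|\log(|P_\alpha|/|C_\alpha|)$ edges.*

**Proof.** The edges are deleted in stages $J=2,4,8,\dots$, ending with the first such $J>\log n$. Thus $J\le2\log n\le2K$.

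A vertex is *present* as long as it has an edge. Let $\mu(\alpha)$ be the current number of present vertices with node $\alpha$. Stage $J$ will start with $\mu(\alpha)\le2^{-J/2}|P_\alpha|$ and end with $\mu(\alpha)\le2^{-J}|P_\alpha|$ for every $\alpha$. The starting condition holds for $J=2$, and after the last stage no edge remains. The number $V$ of vertices present at the start of stage $J$ satisfies
$$V\le\sum_\alpha\min\big(|C_\alpha|,\,2^{-J/2}|P_\alpha|\big).\tag{15}$$

*The deletion rule.* A stage consists of one pass for each side $p$. During this pass, a node on side $p$ is *large* if currently $\mu(\alpha)>2^{-J}|P_\alpha|$. Let $H$ be the graph formed by the current edges whose endpoint on side $p$ has a large node. This graph only shrinks during the pass. While it has an edge, apply one of two steps.

- **Step 1.** If a vertex has between $1$ and $3J-1$ edges in $H$, delete those edges.
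- **Step 2.** Otherwise, choose a large node $\alpha_0$ with maximal $|P_{\alpha_0}|$. Let $Y$ be the set of endpoints of all rainbow walks of length $J$ in $H$ that start at a present vertex with node $\alpha_0$. Fix one such walk $W_y$ for each $y\in Y$, and delete all edges incident with $Y$.

When the pass ends, no node on side $p$ is large. Step 1 is applied at most once to each vertex, so it deletes at most $3JV$ edges.

*The size of $Y$.* In Step 2, every vertex of $H$ has degree at least $3J$. By (P1), there are at least $\mu(\alpha_0)(2J)^J$ of the specified walks. Two of them with the same endpoint have the same total label increment. Since $2J\le3K^2$, (P3) shows that they have the same product of ratios, and hence the same set of colors.

By (P1), a walk is determined by its endpoint and its sequence of colors. Each endpoint therefore belongs to at most $J!$ walks, and
$$|Y|\ge\mu(\alpha_0)\frac{(2J)^J}{J!}\ge2^J\mu(\alpha_0)>|P_{\alpha_0}|.\tag{16}$$

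*The location of $Y$.* Since $J$ is even, $Y$ lies on side $p$. Consider three consecutive vertices $(u,\alpha)$, $(v,\alpha'')$, $(u',\alpha')$ of one of the walks, with $\alpha,\alpha'$ on side $p$. Suppose that $P_\alpha\subseteq P_{\alpha_0}$. By (P2), $v\in P_\alpha\cap P_{\alpha'}$, so $P_{\alpha'}$ meets $P_{\alpha_0}$. The node $\alpha'$ is large, so (P2) and the choice of $\alpha_0$ give $P_{\alpha'}\subseteq P_{\alpha_0}$.

By induction, this inclusion holds for all nodes occurring in $Y$. Hence
$$\text{every neighbor of }Y\text{ has its point in }P_{\alpha_0}.\tag{17}$$

*The edges deleted by Step 2.* The sets $Y$ from different applications are disjoint, so their total size is at most $V$. At each $y\in Y$, at most $J$ edges have a color occurring on $W_y$. These account for at most $JV$ edges.

Every other deleted edge extends $W_y$ to a rainbow walk of length $J+1$, ending at some vertex $(v,\alpha)$. Charge this edge to the point $v$.

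Let $r_v$ be the number of applications of Step 2 in this pass for which $v\in P_{\alpha_0}$. Let $m_v$ be the number of vertices with point $v$ that were present at the start of the stage. By (16),
$$\sum_vr_v\le V,\qquad\sum_vm_v=V.$$
It is claimed that at most $(J+1)(r_v+m_v)$ edges are charged to $v$.

Go through the edges charged to $v$ in any order. Keep an edge if its color does not occur on the extended walk of any previously kept edge. The charged edges have different colors by (P1). Therefore, at most $K$ edges are kept, and the number of charged edges is at most $J+1$ times the number of kept edges.

Form an auxiliary bipartite multigraph. One part consists of the $r_v$ applications of Step 2, each labeled by its value $\ell(\alpha_0)$. The other consists of the $m_v$ vertices with point $v$, with their own labels. Each kept edge joins the application that deleted it to its endpoint $(v,\alpha)$. This is well defined by (17).

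Suppose that this multigraph contains a cycle, possibly of length two. Replace each edge of the cycle by its extended walk, reversed when necessary. The result is a list of at most $K(J+1)\le3K^2$ directed edges of $\Gamma$ whose label increments sum to zero. By (P3), the product of their ratios is $1$.

However, consider the edge of the cycle that was kept last. Its color occurs exactly once in the list, so its two primes cannot cancel. This contradiction shows that the multigraph is a forest. It has at most $r_v+m_v$ edges, which proves the claim.

*Summation.* One pass deletes at most $3JV+JV+2(J+1)V\le7JV$ edges, so one stage deletes at most $14JV$. For $x\ge1$, splitting the following sum at $J=4x$ gives
$$\sum_{J=2,4,\dots}J\min(1,2^{x-J/2})\le8x+\sum_{J=8,16,\dots}J2^{-J/4}\le12x.$$
Applying this to (15) with $x=\log(|P_\alpha|/|C_\alpha|)$ proves the lemma. □

Each branch gives at most $2^{l-1}$ nodes. By (10) and Lemma 1, $\Gamma$ has at most $168\cdot2^ln\log n$ edges. Adding (11) and (13) gives at most $172\cdot2^ln\log n$ regular pairs. At least one third of the pairs assigned to $I$ are regular, so (6) follows. This completes the proof of Theorem 2. □

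### 3.6. Hidden Output Matrix and Output Weights

Return to the values of $D$ and $K$ in Theorem 1, and let $X$ be the set of samples. A vector $\boldsymbol a_i$ *isolates* a point in $X'\subseteq X$ if no other point of $X'$ has the same $i$-th projection.

A class of $m\ge2$ points with equal projections contains at least $m/3$ disjoint collisions. By Theorem 2, if $|X'|=n$, the number of combinations of a point and a vector that does not isolate it is at most
$$3096\,Dh\,n\log n\le Kn/2.$$
Some vector therefore isolates at least half of $X'$. Starting with $X$, select such a vector, remove the points it isolates, and repeat. At most $\lfloor\log N\rfloor+1$ vectors are selected.

List the points in their order of removal. For each point, take the indicator of the hyperplane through it that is orthogonal to its selected vector. This indicator is $1$ at that point and $0$ at all later points. The resulting matrix is triangular with unit diagonal. Thus, functions of the selected projections span $\mathbb R^X$.

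For one selected projection, let $z_1<\dots<z_m$ be its distinct values on $X$, and put $\theta_j=(z_j+z_{j+1})/2$. The constant $1$ and the functions $f(\gamma(z-\theta_j))$, $j<m$, span all functions on these values:

- For class (A) and $\gamma=1$, their matrix is triangular with nonzero diagonal.
- For class (B), they converge as $\gamma\to\infty$ to the constant and $m-1$ step functions with different jump positions. These form a basis, so every sufficiently large $\gamma$ works.

One gain can be chosen for all selected projections. The constant function and these hidden neurons then span $\mathbb R^X$. Extend the constant to a basis by choosing $N-1$ of the neurons. The hidden output matrix, extended by a column of ones, is now regular. The output weights and biases are obtained by solving $M$ systems with this matrix. This proves Theorem 1. □

### 3.7. Comments and Extensions

**Remark 1.** *The construction has a margin.* Suppose that the samples lie in $[0,1]^D$ and are $\Delta$-separated in the maximum norm. All weights are at least $1$, so projections closer than $\delta=\eta^h\Delta$ form a collision in the sense of (4). Pairing consecutive projections shows that Section 3.6 also applies when isolation requires a gap of $\delta$.

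Each indicator can then be replaced by a difference of two Heaviside neurons. Their thresholds can be placed within $\delta$ of the isolated value and at least $\delta/(2N)$ from the projection of every sample. For fixed $D$ and $R=K^8$, evaluating this hidden layer correctly on the samples therefore needs only $\log(1/\Delta)+(\log N)^{O(1)}$ bits of working precision.

**Remark 2.** *The vectors determine multisets.* Take the list for $N=2n$. If two different multisets of at most $n$ points had equal projections, their difference would be a nonzero signed measure on at most $2n$ points with all projections zero. An isolated point of its support contradicts this.

Thus, the sorted projections studied in [7,8] are injective for $O(D\log D\log n)$ explicit rational vectors. For $D=2$, this gives $K$ explicit rational directions that determine $2^{\Omega(K)}$ points, compared with $2^{\Omega(K/\log K)}$ for the generic directions in [6].

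**Remark 3.** *The mantissas are needed for Theorem 2.* Suppose that $\boldsymbol a_i=(1,2^{e_i})$ with integers $0\le e_i\le E=K^{O(1)}$. Take the $n=4E$ points $(2^j,0)$ and $(0,2^j)$, $1\le j\le2E$. Every color has at least $n/4$ disjoint exact collisions, although $\log n=O(\log K)$.

## 4. Results

The construction is evaluated by lower bounds and by comparison with related approaches. No numerical experiments are reported.

### 4.1. Optimality of the Proposed Method

Call a list of vectors *$N$-universal* if sums of functions of its projections can take arbitrary values on every set of at most $N$ points. This is necessary for a zero-error method with these shared weights, whatever the activation and the number of neurons. Part 1 below is the known cube construction [6,7], and the other two parts are elementary.

**Theorem 3.** *Let $D,N\ge2$, and consider an $N$-universal list of $K$ vectors in $\mathbb R^D$.*

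1. *It satisfies $K>(D-1)\lfloor\log N\rfloor$.*
2. *If its entries come from any number format with $b$ bits, then $b>\frac12\log\lfloor\log N\rfloor$.*
3. *If its entries are integers of absolute value at most $W$, then $W\ge\lfloor\sqrt N\rfloor/(2K)$.*

**Proof.** For part 1, put $m=\lfloor\log N\rfloor$ and suppose that the list splits into $m$ groups of at most $D-1$ vectors. Choose a nonzero vector orthogonal to each group. Scale these vectors so that their $2^m$ subset sums are distinct. The alternating sum over the subset sums annihilates every function of any one projection. Hence arbitrary values cannot be attained on these points.

For part 2, restrict the samples to the plane of the first two coordinates. The list induces at most $2^{2b}$ different vectors in that plane. Part 1 gives $2^{2b}>\lfloor\log N\rfloor$.

For part 3, take an $L\times L$ integer grid in the same plane, with $L=\lfloor\sqrt N\rfloor$. Each projection takes at most $2WL$ values. The attainable functions form a space of dimension at most $2KWL$, which must be at least $L^2$. □

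For every fixed $D\ge2$, Theorem 1 therefore attains the least order $\Theta(\log N)$ for the number of vectors and the least order $\Theta(\log\log N)$ for the word length at the same time. With $(\log N)^{O(1)}$ vectors, a fixed-point format needs at least $(\frac12-o(1))\log N$ bits. Floating-point words are thus exponentially shorter for this task.

### 4.2. Comparison to Similar Approaches

Table 1 compares the constructions for a fixed dimension. The results of [6,7] concern the reconstruction problem of Remark 2.

**Table 1.** Fixed projection vectors for $N$ samples in a fixed dimension.

| Method | Admissible samples | Number of vectors | Weights |
|---|---|---|---|
| [1] | one grid of step $\Delta$ | $1$ | size about $\Delta^{-(D-1)}$ |
| [7] | all real | $O(N)$ | linear general position |
| [6], $D=2$ | all real | $O(\log N\log\log N)$ | generic real numbers |
| Theorem 1, random | all real | $O(\log N)$ | $O(\log\log N)$ bits |
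| Theorem 1, explicit | all real | $O(\log N)$ | $O((\log\log N)^2)$ bits |
| Lower bound | all real | $\Omega(\log N)$ | $\Omega(\log\log N)$ bits |

## 5. Discussion

The two fields of a floating-point weight have different roles. A collision forces two displacements to have scales that differ by a prescribed amount. If one sample lies in a branch at both scales, the scattered exponents limit the number of its collisions. If the two branches belong to different samples, the collision becomes an approximate multiplicative relation between offsets, and the prime mantissas limit these relations.

The word length bound concerns only the shared hidden weights. Biases, output weights and the gain for class (B) depend on the data. The dot products must also be evaluated accurately enough, as quantified in Remark 1.

The result is asymptotic. The constants have not been optimized, and the exponents in (3) exceed the range of the usual IEEE formats. For samples of low known precision, the single vector of [1] remains cheaper.

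Two gaps remain. The number of vectors exceeds the lower bound by a factor of $O(\log D)$. The explicit formula has the square of the optimal word length. The second gap would be closed by an explicit sequence satisfying (2) with $R=K^{O(1)}$.

## 6. Conclusions

Shared hidden weights can be fixed independently of both the samples and their precision. In every fixed dimension $D\ge2$, a list of $\Theta(\log N)$ vectors with floating-point entries of $\Theta(\log\log N)$ bits is necessary and sufficient for zero-error mapping of all sets of $N$ real samples. The network still has $N-1$ hidden neurons, supports both activation classes of [1], and is trained by sorting and linear algebra.

## Appendix A

**Lemma A1.** *Let $K\ge16$. Independent uniform samples from $\{1,\dots,K^8\}$ are scattered with probability at least $1-1/K$. Moreover, let $\pi$ be the least prime greater than $K$, and put $t=2\lceil\log K\rceil$. Then*
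$$s_i=\sum_{m=0}^{t-1}(i^m\bmod\pi)\,(t\pi)^m,\qquad i=1,\dots,K,$$
*is a scattered sequence with $R=(t\pi)^t$.*

**Proof.** Suppose that (2) fails, and put $r=|L|+|L'|$. Represent each index counted in (2) by one edge between disjoint copies of $L$ and $L'$. This gives a graph with $r<K/2$ vertices and more than $2r$ edges. The edges have different indices, and each $s_i$ is the difference of the integers at the ends of its edge.

For the random sequence, retain $2r$ of the edges. There are at most $(Kr^2)^{2r}\le K^{6r}$ such directed, indexed graphs. Condition on the values $s_i$ along a spanning forest. These determine the required values on at least $r$ other edges, which occur with probability at most $K^{-8r}$. Including the possibility of repeated values, the failure probability is at most
$$K^{-6}+\sum_{r\ge1}K^{-2r}<1/K.$$

For the explicit sequence, suppose that a signed sum of between $1$ and $t$ members with different indices vanishes. Each signed sum of their digits in base $t\pi$ has absolute value less than $t\pi$. All these digit sums must therefore vanish. Hence
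$$\sum\pm\, i^m\equiv0\pmod\pi,\qquad0\le m<t,$$
which contradicts the regularity of a Vandermonde matrix. In particular, the members are distinct.

A graph with more than $2r$ edges on $r$ vertices has a subgraph of minimum degree at least three. This subgraph has a cycle of length at most $t$, since otherwise a ball of radius $t/2$ would contain at least $2^{t/2}\ge K>r$ vertices. Such a cycle would give a vanishing signed sum. Thus (2) holds. Finally, $\pi\le2K$ gives $\log R=O(\log^2K)$. □

## Appendix B

Here $D=2^h\le K$ and $K\ge16$. The first inequality in (5) follows by adding
$$\log(DQ)+(h+1)K^4\le6\log K+(\log K+1)K^4\le K^5/2\le b_l/12$$
and
$$R(b_1+\dots+b_{l-1})\le\frac{R\,b_l}{20R-1}\le b_l/12.$$
The second follows from the first with $l=1$. The third follows from
$$\log48+(15K^2+3)\log K<K^4.$$

## Appendix C

**Lemma A2.** *A nonzero vector $\boldsymbol d$ on a set of $g$ coordinates has a dominant coordinate for all but at most $2(g-1)$ colors.*

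**Proof.** For $\boldsymbol d(c)\ne0$, consider the linear function $\phi_c(s)=\log|\boldsymbol d(c)|+sw_c$. Any two slopes differ by at least $b_1$.

Let $c(s)$ be the maximizing coordinate, with ties resolved in favor of the smallest slope. Its slope is nondecreasing in $s$, so it changes at most $g-1$ times. Therefore, $c(s-1)=c(s+1)$ for all but at most $2(g-1)$ integers $s$.

If both equal $c$, then $\phi_c-\phi_{c'}$ is nonnegative at $s-1$ and $s+1$. It is consequently at least $b_1$ at $s$ for every $c'\neq c$. For $s=s_i$, this gives
$$\frac{\boldsymbol a_i(c')|\boldsymbol d(c')|}{\boldsymbol a_i(c)|\boldsymbol d(c)|}\le Q2^{-b_1}\le\eta.$$
The values $s_i$ are distinct, which proves the lemma. □
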